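\documentclass[10pt, conference, compsocconf]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{booktabs,xspace,cite,url}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\renyi}{R\'enyi\xspace}
\newcommand{\E}{\operatorname{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\leader}[1]{\medskip\noindent\textsc{#1}}

\begin{document}

\title{The Price of Splitting a \renyi\ Privacy Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The composition rule for \renyi differential privacy (RDP) allows a privacy budget to be spent in installments. We determine how much can be lost by spending it this way. Let $\alpha$ be finite, let $(\alpha-1)\eps\geq1$, and let adjacent databases differ by adding or removing a record. Components of order $\alpha$ with parameters $\tau_1,\dots,\tau_m\leq\eps$ can reproduce every $(\alpha,\eps)$-RDP mechanism within total variation distance $1/4$ if and only if, up to absolute constant factors, $\sum_i(e^{(\alpha-1)\tau_i}-1)\geq e^{(\alpha-1)\eps}-1$. The lower bound holds against arbitrary, adaptively chosen components. It uses very long records.

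For fixed $\tau<\eps$, orders that also satisfy $\alpha\geq2$, and finite-range mechanisms on $n$ records, the worst-case number of $(\alpha,\tau)$-RDP components is $\min\{e^{(\alpha-1)(\eps-\tau)},1+n/\alpha\}$ up to factors polylogarithmic in $n$. For pure and zero-concentrated differential privacy we prove a lower bound of $\Omega(\log n)$, with records of polynomial length.
\end{abstract}

\section{Introduction}

Systems that provide differential privacy~\cite{DMNS06} are commonly organized around a budget. Each release has a cost, and the costs are added. Mironov's \renyi differential privacy (RDP)~\cite{Mir17} supports this arrangement at every order $\alpha$: releases satisfying $(\alpha,\tau_1)$-, \dots, $(\alpha,\tau_m)$-RDP together satisfy $(\alpha,\sum_i\tau_i)$-RDP.

The language of budgets suggests that the exchange also works in the opposite direction. Whatever one release of cost $\eps$ accomplishes, two releases of cost $\eps/2$, or perhaps a few more, should accomplish as well. This is so for the Gaussian mechanism, whose output is the average of two noisier answers. If it were so in general, the composition rule would have a converse, and an algorithm designer could work with inexpensive steps alone.

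We find the best converse that holds. A release of order $\alpha$ and cost $\tau$ is worth $e^{(\alpha-1)\tau}-1$, in the following sense. When $(\alpha-1)\eps\geq1$, a sequence of cheaper releases can replace every mechanism of cost $\eps$ just when its total worth reaches $e^{(\alpha-1)\eps}-1$, up to absolute constants. That this amount suffices is easy to see: each release runs the expensive mechanism with a small probability and is otherwise silent. Our main result is that, in the worst case, nothing improves on this lottery by more than a constant factor.

For instance, there is a task that one $(64,1)$-RDP mechanism solves with probability $1/2$, and that no adaptive composition of $10^{12}$ mechanisms, each $(64,1/2)$-RDP, solves with probability $1/10$. The components are limited only by their privacy guarantee. The example is information-theoretic: the number of records is nearly linear in the number of components, but each record is exponentially long.

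We also show that the number of records is nearly the smallest possible, and that an unbounded loss occurs for pure differential privacy and for linear RDP curves. All results are for add/remove adjacency.

Section~\ref{s:background} collects the facts we use and reviews earlier work. Section~\ref{s:splitting} defines the problem and summarizes the bounds in Table~\ref{tab:results}. Sections~\ref{s:groups} and~\ref{s:pointer} develop the two tools for the lower bound, which is proved in Section~\ref{s:hard}. Section~\ref{s:size} treats the dependence on database size, and Section~\ref{s:pure} treats pure and concentrated privacy. Sections~\ref{s:discussion} and~\ref{s:conclusions} discuss the results and list open questions.

\section{Composition and Its Limits}\label{s:background}

\leader{Databases.} A database is a multiset of at most $n$ records from a finite universe, and $\D$ is the set of all databases. Two databases are adjacent if one is the other with a record removed. The distance between $D$ and $D'$ is $|D\setminus D'|+|D'\setminus D|$. Logarithms are natural, and all maps are measurable.

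\leader{\renyi differential privacy~\cite{Mir17}.} For $1<\alpha<\infty$ we write
\[
\lambda\triangleq\alpha-1,\qquad \theta\triangleq\alpha/\lambda,\qquad \psi(p,q)\triangleq p^\alpha q^{-\lambda},
\]
with $\psi(0,0)=0$. The \renyi divergence of order $\alpha$ is $D_\alpha(P\|Q)=\frac1\lambda\log\int\psi(P,Q)$, where $P$ and $Q$ stand for densities.

\begin{definition}[$(\alpha,\eps)$-RDP]
A mechanism $f$ on $\D$ is $(\alpha,\eps)$-RDP if $D_\alpha(f(D)\|f(D'))\leq\eps$ for every ordered pair of adjacent databases.
\end{definition}

The function $\psi$ is convex and homogeneous of degree one, hence subadditive. It is nonincreasing in $q$, and $\psi(p,q)\geq\alpha p-\lambda q$.

We use the following facts from~\cite{Mir17}. The divergence is nondecreasing in $\alpha$ and does not grow under post-processing. Parameters add under adaptive composition~\cite[Proposition~1]{Mir17}. Finally, \emph{probability preservation}~\cite[Proposition~10]{Mir17} states that $D_\alpha(P\|Q)\leq\eps$ implies
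\begin{equation}\label{eq:preservation}
Q(S)\geq e^{-\eps}P(S)^\theta
\end{equation}
for every event $S$. Iterating, if $f$ is $(\alpha,\eps)$-RDP, $D$ and $D'$ are within distance $r$, and $\Pr[f(D)\in S]\geq\delta$, then
\begin{equation}\label{eq:iterated}
\Pr[f(D')\in S]\geq\exp\left(-\theta^r(\lambda\eps+\log 1/\delta)\right).
\end{equation}

\leader{Pure and concentrated privacy.} Pure $\eps$-differential privacy ($\eps$-DP) is the limiting case $\alpha=\infty$. A mechanism is $\eps$-zCDP~\cite{BS16} if it is $(\alpha,\alpha\eps)$-RDP for all $\alpha>1$. For databases at distance $r$, these guarantees hold with parameters $\eps r$ and $\eps r^2$, respectively~\cite[Proposition~1.9]{BS16}.

\leader{Optimal composition and conversion.} Much is known about the best guarantee that follows from given guarantees. Examples are optimal composition~\cite{KOV15} and the optimal conversions from RDP of Asoodeh et al.~\cite{ALCKS21} and Riess et al.~\cite{RGCSK26}. These results are determined by one pair of inputs at a time. Our question is invisible on a single pair, because a few randomized responses reveal which of the two inputs is present. We do borrow their reduction to two-point distributions.

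\leader{Restricted toolkits.} Steinke~\cite{Ste25} asked whether Gaussian noise, added to adaptively chosen low-sensitivity queries, can match the exponential mechanism at private selection. Leeman and Manurangsi~\cite{LM25} came within a factor polynomial in the double logarithm of the number of candidates. That question fixes the form of the components. We fix only their cost, and we know of no earlier bound in this setting beyond what the composition rule itself implies.

\leader{Pointer chasing.} The closest lower bound is due to Joseph et al.~\cite{JMNR19}. In the local model, they study protocols whose per-round costs add up to more than their overall cost, and they separate full from sequential interaction with a pointer jumping problem (see also~\cite{JMR20}). Their protocol assigns the levels of the problem to disjoint groups of users, as ours does in Section~\ref{s:pure}. Eliminating one round per pointer is a classical technique of communication complexity~\cite{NW93,VW09}. In our setting every component sees the entire database, so the limit on its progress has to come from privacy alone.

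\leader{Other ingredients.} The limit for a single pointer is a packing argument~\cite{HT10}. That a bounded order permits doubly exponential tails is known from the sinh-normal mechanism of Bun et al.~\cite{BDRS18}. Section~\ref{s:size} combines sampling by exponential clocks~\cite{LE18}, release of stable values~\cite{TS13}, stability under deletions only~\cite{GKKMMZ23}, and random thinning of candidates to create a gap~\cite{LM25}.

\section{Splitting a Budget}\label{s:splitting}

\begin{definition}[Composition and splitting]
A \emph{$(\tau_1,\dots,\tau_m)$-composition} of order $\alpha$ draws $Z_0$ independently of the input $D$. For $k=1,\dots,m$ it then draws $Z_k\sim g_k(Z_{<k},D)$ with fresh randomness, where $g_k(z,\cdot)$ is $(\alpha,\tau_k)$-RDP for every history $z$. Its output is a function of $Z_{\leq m}$.

A mechanism $f$ \emph{splits into} $(\tau_1,\dots,\tau_m)$ \emph{with error} $\beta$ if the output of some such composition is within total variation distance $\beta$ of $f(D)$ for every $D\in\D$.
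\end{definition}

For $0\leq\tau_i\leq\eps$, define the relative worth of the components as
\[
\Phi\triangleq\sum_{i=1}^m\frac{e^{\lambda\tau_i}-1}{e^{\lambda\eps}-1}.
\]
When all $\tau_i$ equal $\tau>0$ we have $\Phi=m/K$, where
\[
K\triangleq\frac{e^{\lambda\eps}-1}{e^{\lambda\tau}-1}\geq e^{\lambda(\eps-\tau)}.
\]

The upper bound is the familiar observation that abstaining at random improves privacy.

\begin{proposition}[The lottery]\label{prop:lottery}
Every $(\alpha,\eps)$-RDP mechanism $f$ splits into $(\tau_1,\dots,\tau_m)$ with error $e^{-\Phi}$.
\end{proposition}
\begin{proof}
Let $p_i$ be the $i$th term of $\Phi$. Component $i$ returns a fresh sample of $f(D)$ with probability $p_i$, and a new blank symbol otherwise. On adjacent inputs its integral of $\psi$ is at most $1-p_i+p_ie^{\lambda\eps}=e^{\lambda\tau_i}$. Output the first answer that is not blank. There is none with probability $\prod_i(1-p_i)\leq e^{-\Phi}$.
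\end{proof}

\begin{table*}
\begin{center}
\begin{tabular}{llll}
\toprule
\textbf{Setting} & \textbf{Necessary} & \textbf{Sufficient} & \textbf{Source}\\
\midrule
$\lambda\eps\geq1$, $n$ unrestricted & $K/16$ & $\lceil K\log4\rceil$ & Corollary~\ref{cor:rate}\\
\midrule
$\lambda\eps\geq1$, $\alpha\geq2$, $n$ records & $\Omega(\min\{K,n/(\alpha\log n)\})$ & $O(\min\{K,(n/\alpha+\log n)\log^2n\})$ & Corollary~\ref{cor:size}\\
\midrule
Pure DP or zCDP, $n$ records & $\Omega(\log n)$ & not treated here & Proposition~\ref{prop:pure}\\
\bottomrule
\end{tabular}
\end{center}
\caption{Number of components of cost $\tau$ needed to reproduce every finite-range mechanism of cost $\eps>\tau$ with error $1/4$. Hidden constants depend only on $\eps$ and $\tau$.}\label{tab:results}
\end{table*}

\section{Probability Preservation for Groups}\label{s:groups}

Inequality~(\ref{eq:iterated}) does not become tight as the privacy parameter tends to zero. We need a version in which the threshold $\delta$ is proportional to the worth of the mechanism.

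\begin{lemma}\label{lemma:group}
Let $g$ be $(\alpha,\tau)$-RDP, and let $b,\delta>0$ satisfy
\[
\delta\,(e^b-1-b)\geq e^{\lambda\tau}-1.
\]
If $D$ and $D'$ are within distance $r$ and $\Pr[g(D)\in S]\geq\delta$, then
\[
\Pr[g(D')\in S]\geq\delta\exp\left(-b(\theta^r-1)\right).
\]
\end{lemma}
\begin{proof}
Put $p_j=\delta\exp(-b(\theta^j-1))$. Let $P$ and $Q$ be the output distributions on two adjacent inputs. It is enough to show that $P(S)\geq p_j$ implies $Q(S)\geq p_{j+1}$.

By intersecting $S$ with an independent coin toss, we obtain an event with probabilities $p=p_j$ under $P$ and $q\leq Q(S)$ under $Q$. Post-processing gives $q>0$ and
\begin{align*}
e^{\lambda\tau}&\geq\psi(p,q)+\psi(1-p,1-q)\\
&\geq\psi(p,q)+1-\alpha p+\lambda q.
\end{align*}
Write $x=\lambda\log(p/q)$. Then $\psi(p,q)=pe^x$ and $q\geq p(1-x/\lambda)$, so
\[
e^{\lambda\tau}-1\geq p\,(e^x-1-x).
\]
Suppose that $q<p_{j+1}$. Then $x>u$, where $u=b\theta^j\geq b$. Since $p=\delta e^{b-u}$ and $(1+u)e^{-u}$ is decreasing,
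\begin{align*}
p\,(e^x-1-x)&>\delta e^b\left(1-(1+u)e^{-u}\right)\\
&\geq\delta\,(e^b-1-b),
\end{align*}
which contradicts the hypothesis.
\end{proof}

Informally, $g$ can read about $b\theta^r$ nats held by a group of $r$ records, and it reads more only with probability $\delta$. Increasing $b$ by a constant changes $\delta$ by a constant factor, while it adds a multiple of $\theta^r$ to the amount read. This is the slack that our construction uses.

\section{Pointer Chasing}\label{s:pointer}

One long secret does not suffice for a lower bound, since two components could read half of it each. We therefore arrange many secrets in a sequence, where each is the address of the next.

Fix an integer $t\geq1$ and powers of two $2\leq N_1\leq\dots\leq N_m$. Let $Y_k$ be the field with $N_k$ elements, let $Y_0=\{y_0\}$ and $N_0=1$, and identify $Y_{k-1}$ with an arbitrary subset of $Y_k$. Let $F_1,\dots,F_m$ be independent, with $F_k$ a uniformly random polynomial of degree less than $t$ over $Y_k$. Thus $F_k$ has $N_k^t$ possible descriptions, and it defines a map $Y_{k-1}\to Y_k$ whose values are uniform and $t$-wise independent. Set
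\[
y_k\triangleq F_k(y_{k-1}).
\]

A \emph{layout} stores $F=(F_1,\dots,F_m)$ in a database $D(F)$ so that, for each $k$, deleting $r_k$ records leaves a database $D_{-k}(F)$ that does not depend on $F_k$. The task is to output $y_m$ on input $D(F)$.

\begin{lemma}\label{lemma:pointer}
Consider a layout and a composition of $g_1,\dots,g_m$. Suppose that $0<\eta_0\leq1$ and $A_k,B_k,\delta_k\geq0$ satisfy the following for all $k$.
\begin{enumerate}
\item[(a)] There is a distribution $Q_k$, depending only on the history $Z_{<k}$ and on $F_{>k}$, such that for every $F$, every history, and every event $S$,
\[
Q_k(S)<e^{-A_k}\;\Rightarrow\;\Pr[g_k(Z_{<k},D(F))\in S]\leq\delta_k.
\]
\item[(b)] For every $F$, any set of histories $Z_{<k}$ with probability less than $e^{-B_k}$ on input $D_{-k}(F)$ has probability at most $\eta_0$ on input $D(F)$.
\item[(c)] $\log N_k\geq\log N_{k-1}+A_k+B_k/t+\log(t/\eta_0)$.
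\end{enumerate}
Then, for random $F$, the composition outputs $y_m$ with probability at most $\sum_k(\delta_k+2\eta_0)$.
\end{lemma}
\begin{proof}
Call $U\subset Y_k$ a \emph{$k$-list} if it is a function of $(Z_{\leq k},F_{>k})$ and has at most $t$ elements. We prove by induction that every $k$-list satisfies
\[
\Pr[y_k\in U]\leq\sum_{j\leq k}(\delta_j+2\eta_0).
\]
The output of the composition gives an $m$-list, so this proves the lemma.

First we remove $Z_k$. Given $(Z_{<k},F_{>k})$, let
\[
U'=\left\{y:\Pr_{z\sim Q_k}[y\in U(Z_{<k},z,F_{>k})]\geq e^{-A_k}\right\}.
\]
The probabilities in this definition sum to at most $t$, so $|U'|\leq te^{A_k}$. Condition on $F$ and $Z_{<k}$, which fixes $y_k$ and $U'$. If $y_k\notin U'$, then by (a) the event $y_k\in U$ has probability at most $\delta_k$. Hence
\[
\Pr[y_k\in U]\leq\Pr[y_k\in U']+\delta_k.
\]

Case I: $k=1$. The point $y_1$ is uniform and independent of $U'$. By (c), $\Pr[y_1\in U']\leq te^{A_1}/N_1\leq\eta_0$.

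Case II: $k>1$. Let $U''=\{y\in Y_{k-1}:F_k(y)\in U'\}$. This set is a function of $(Z_{\leq k-1},F_{>k-1})$, and $y_k\in U'$ exactly when $y_{k-1}\in U''$. Replacing $U''$ with the empty set whenever $|U''|>t$ produces a $(k-1)$-list. It remains to show that $\Pr[|U''|>t]\leq2\eta_0$.

Suppose for a moment that $Z_{<k}$ is generated from $D_{-k}(F)$. Then $F_k$ is independent of $U'$. By $t$-wise independence and (c), the event $|U''|>t$ has probability at most
\[
\left(N_{k-1}\,te^{A_k}/N_k\right)^t\leq\eta_0e^{-B_k}.
\]
By Markov's inequality, its conditional probability given $F$ is less than $e^{-B_k}$ for all but an $\eta_0$ fraction of the tuples $F$. For each of these tuples, (b) bounds its probability on the true input $D(F)$ by $\eta_0$.
\end{proof}

\section{A Mechanism That Is Hard to Split}\label{s:hard}

\begin{proposition}[Main lower bound]\label{prop:main}
There is an absolute constant $C$ with the following property. Let $1<\alpha<\infty$, $\lambda\eps\geq1$, $m\geq1$, $0<\eta<1$, and
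\[
n\geq C\alpha m\log L,\quad\text{where }L\triangleq2\alpha m(1+\eps)/\eta.
\]
There is a pointer chasing task on databases of $n$ records such that:
\begin{enumerate}
\item some finite-range mechanism, $(\alpha,\eps)$-RDP on all of $\D$, solves every instance with probability at least $1/2$;
\item for all $\tau_1,\dots,\tau_m\in[0,\eps]$, every $(\tau_1,\dots,\tau_m)$-composition of order $\alpha$ solves a random instance with probability at most $4\Phi+\eta$.
\end{enumerate}
\end{proposition}

The proof occupies the next four subsections.

\subsection{Parameters and layout}

Put $a=\lambda\eps$, $\gamma=1/40$, $\eta_0=\eta/(3m)$, and
\begin{align*}
s&=\lfloor n/(2m)\rfloor, & t&=\lceil(ma+\log1/\eta_0)/\gamma\rceil,\\
M&=(n+1)^m, & \zeta&=\tfrac18\left(1-(1+\eps)e^{-\eps}\right).
\end{align*}
Let $\nu=\zeta/(2M)^\alpha$. If $C$ is large enough, then
\begin{equation}\label{eq:room}
\gamma\theta^s\geq3ta+\log(1/\nu)+\log(2t/\eta_0^2).
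\end{equation}
Indeed, $\theta^s\geq e^{s/\alpha}$. On the other side, $t$ and $a$ are $O(L)$, and $\zeta=\Omega(\alpha^{-2})$ because $\eps\geq1/\lambda$. The right-hand side is therefore $O(L^2+L\log(s/\alpha))$.

For $0\leq k\leq m$ let $r_k=(k+1)s$ and $x_k=\theta^{r_k}$. For $k\geq1$ let $N_k$ be the largest power of two not exceeding $\exp((a-2\gamma)x_k)$.

The database is divided into blocks. Block $\ell$ has a size $n_\ell$ and a set of levels $I_\ell$. For each $j=1,\dots,m$ there are two blocks of size $s$:
\begin{itemize}
\item \emph{shared block} $j$, with levels $\{j,\dots,m\}$;
\item \emph{dedicated block} $j$, with the single level $j$.
\end{itemize}
One more block, with no levels, pads the total size to $n$. A record consists of a label $\ell$ and one polynomial for each level in $I_\ell$. The database $D(F)$ contains $n_\ell$ copies of $(\ell,(F_j)_{j\in I_\ell})$ for each $\ell$. Exactly $r_k$ of its records carry $F_k$, so this is a layout.

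Storing the levels in disjoint groups would take about $m^2s/2$ records. The shared blocks bring this down to $O(ms)$. The role of the dedicated blocks appears in Lemma~\ref{lemma:fallback}.

\subsection{The mechanism}

A \emph{$k$-suffix}, for $0\leq k\leq m$, is a tuple $G=(G_{k+1},\dots,G_m)$ of polynomials for the last $m-k$ levels. Let $\pi_G$ be the distribution on $Y_m$ obtained by applying $G_{k+1},\dots,G_m$ in turn to a uniform point of $Y_k$. For a full tuple $F$, the distribution $\pi_F$ is the point mass at the correct answer.

A record \emph{agrees} with $G$ if they have the same polynomial at every level they have in common. The \emph{deficit} of a $k$-suffix $G$ in an arbitrary database $D$ is
\[
d(D,G)\triangleq\sum_\ell\max\{0,\,n_\ell-n_\ell(D,G)\},
\]
where $n_\ell(D,G)$ counts the records of $D$ that have label $\ell$ and agree with $G$, and the sum omits dedicated blocks $1,\dots,k$. Deleting a record increases the deficit by $0$ or $1$. For a full tuple, $d(D,F)=|D(F)\setminus D|$.

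At most one full tuple has deficit less than $s$. Indeed, $|D(F)\cup D(F')|\geq n+2s$ for $F\neq F'$, so two such tuples would force $|D|>n$.

A suffix is \emph{visible} in $D$ if each of its polynomials occurs, at its own level, in some record of $D$. The empty suffix is always visible. At most $\sum_{k=0}^mn^{m-k}\leq M$ suffixes are visible.

Define two decreasing weights
\[
w(d)=\tfrac12e^{-a(\theta^d-1)},\qquad v(d)=\nu e^{-(a-\gamma)\theta^d}.
\]
Since $\lambda\theta=\alpha$, they satisfy
\begin{equation}\label{eq:identity}
\psi(w(d),w(d+1))=\tfrac12e^a,\quad\psi(v(d),v(d+1))=\nu.
\end{equation}
By~(\ref{eq:room}) we also have $w(s)\leq v(s)/2\leq\nu$.

Let $\omega^+_D=w(d(D,F))\,\pi_F$ if some full tuple $F$ has deficit less than $s$, and let $\omega_D^+=0$ otherwise. Let
\[
\omega^-_D=\sum_{G\text{ visible in }D}v(d(D,G))\,\pi_G.
\]
These two measures have masses at most $1/2$ and $M\nu\leq\zeta/2$. The mechanism $f$ outputs $y\in Y_m$ with probability $\omega_D^+(y)+\omega^-_D(y)$, and outputs $\bot$ with the remaining probability. On $D(F)$ it is correct with probability at least $w(0)=1/2$.

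\subsection{Privacy of the mechanism}

The delicate moment is the deletion of the last copy of a polynomial, when terms of $\omega_D^-$ vanish. The next lemma shows that a shorter suffix then takes their place.

\begin{lemma}\label{lemma:fallback}
For every database $D$ and every suffix $G$, visible or not, $\omega^-_D\geq v(d(D,G))\,\pi_G$ pointwise.
\end{lemma}
\begin{proof}
We may assume that $G$ is not visible. Let $j$ be the largest level at which $G_j$ is absent from $D$. Then $H=(G_{j+1},\dots,G_m)$ is visible. Write $d=d(D,G)$.

No record that carries level $j$ agrees with $G$, so $d\geq r_j$. Dedicated block $j$ contributes $s$ to $d$ and is omitted from $d(D,H)$. Every record that agrees with $G$ also agrees with $H$. Hence $d(D,H)\leq d-s$. Using $a\theta^{-s}\leq\gamma$, which follows from~(\ref{eq:room}), we get
\[
\log\frac{v(d(D,H))}{v(d)}\geq(a-\gamma)(1-\theta^{-s})\theta^d\geq\log N_j.
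\]
Finally, $\pi_H$ and $\pi_G$ are the images under one map of the uniform distribution on $Y_j$ and of another distribution on $Y_j$. Thus $\pi_H\geq\pi_G/N_j$, and the term of $H$ in $\omega_D^-$ is at least $v(d)\pi_G$.
\end{proof}

Let $D'$ be $D$ with one record deleted, and let $P=f(D)$ and $Q=f(D')$. Deletion cannot lower a deficit or make a suffix visible. Therefore $Q\leq P$ on $Y_m$, and $Q(\bot)\geq P(\bot)$. If $\omega_D^+\neq0$, write $\omega_D^+=w(d)\pi_F$. If $\omega_D^+=0$, omit the terms involving $w$ from what follows.

\emph{The divergence $D_\alpha(P\|Q)$.} We have
\[
\omega^+_{D'}+\tfrac12\omega^-_{D'}\geq w(d+1)\,\pi_F.
\]
This is immediate if $d(D',F)<s$. Otherwise $d(D',F)=d+1=s$, and it follows from Lemma~\ref{lemma:fallback} and $w(s)\leq v(s)/2$. Averaging Lemma~\ref{lemma:fallback} over the suffixes visible in $D$ also gives
\[
\tfrac12\omega^-_{D'}\geq\sum_{G\text{ visible in }D}\frac{v(d(D,G)+1)}{2M}\,\pi_G.
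\]
The left-hand sides add up to $Q$ on $Y_m$, and the right-hand sides match the terms of $P$ one by one. Subadditivity of $\psi$ and~(\ref{eq:identity}) yield
\[
\sum_{y\in Y_m}\psi(P(y),Q(y))\leq\tfrac12e^a+M(2M)^\lambda\nu\leq\tfrac12e^a+\zeta.
\]
The outcome $\bot$ contributes at most $1$. Since $a\geq1$ and $\zeta\leq1/8$, the total is at most $e^a$. Thus $D_\alpha(P\|Q)\leq\eps$.

\emph{The divergence $D_\alpha(Q\|P)$.} Since $a(\theta-1)=\eps$ and $xe^{-a(x-1)}\leq1$ for $x\geq1$,
\[
w(d)-w(d+1)\leq\eps\theta^dw(d)\leq\eps/2.
\]
Consequently $Q(\bot)-P(\bot)\leq\eps/2+w(s)+M\nu\leq\eps/2+\zeta$. As $P(\bot)\geq1/2-\zeta$,
\[
\frac{Q(\bot)}{P(\bot)}\leq\frac{1+\eps}{1-2\zeta}\leq e^\eps
\]
by the choice of $\zeta$. So $Q\leq e^\eps P$ everywhere, and $D_\alpha(Q\|P)\leq\eps$. This proves part~1 of Proposition~\ref{prop:main}.

\subsection{Failure of compositions}

We verify the hypotheses of Lemma~\ref{lemma:pointer} with $b=a-4\gamma$ and
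\begin{align*}
\delta_k&=\frac{e^{\lambda\tau_k}-1}{e^b-1-b}+\eta_0,\\
A_k&=bx_k+2tax_{k-1}+\log1/\eta_0,\\
B_k&=(ma+\log1/\eta_0)\,x_k.
\end{align*}

For (a), let $Q_k$ be the average of the distributions $g_k(Z_{<k},D_{-k}(F))$ over all values of $F_{<k}$. Since $\theta^s\geq2$, the number of these values is
\[
\prod_{1\leq j<k}N_j^t\leq\exp(2tax_{k-1}).
\]
If $Q_k(S)<e^{-A_k}$, then $S$ has probability less than $\eta_0e^{-bx_k}$ under each distribution in the average. By Lemma~\ref{lemma:group}, its probability on input $D(F)$ is less than $\delta_k$.

For (b), the mechanism that releases $Z_{<k}$ is $(\alpha,m\eps)$-RDP, so~(\ref{eq:iterated}) applies.

For (c), we have $B_k/t\leq\gamma x_k$ and $\log N_{k-1}\leq ax_{k-1}$. The right-hand side of (c) is therefore at most
\[
(b+\gamma)x_k+3tax_{k-1}+\log(t/\eta_0^2).
\]
Multiplying~(\ref{eq:room}) by $x_{k-1}\geq1$ bounds this by
\[
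(b+2\gamma)x_k-\log2=(a-2\gamma)x_k-\log 2\leq\log N_k.
\]

By Lemma~\ref{lemma:pointer}, the success probability is at most
\[
\frac{e^a-1}{e^b-1-b}\,\Phi+3m\eta_0.
\]
With $b=a-1/10$, the function $4(e^b-1-b)-(e^a-1)$ is positive at $a=1$ and increasing for $a\geq1$. The bound is thus at most $4\Phi+\eta$, which completes the proof of Proposition~\ref{prop:main}.\hfill$\square$

\begin{corollary}[The exchange rate]\label{cor:rate}
Let $1<\alpha<\infty$, $\lambda\eps\geq1$, and $\tau_1,\dots,\tau_m\in[0,\eps]$. If $\Phi\geq\log4$, every $(\alpha,\eps)$-RDP mechanism splits into $(\tau_1,\dots,\tau_m)$ with error $1/4$. If $\Phi<1/16$, then for some $n$ and some universe there is a finite-range $(\alpha,\eps)$-RDP mechanism that does not.
\end{corollary}
\begin{proof}
The first claim is Proposition~\ref{prop:lottery}. For the second, apply Proposition~\ref{prop:main} with $4\Phi+\eta<1/4$. A composition within distance $1/4$ of $f$ would succeed with probability at least $1/4$.
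\end{proof}

\begin{remark}
The parameters $\tau_k\leq\eps$ may themselves be chosen from the history. The quantities $A_k$ and $B_k$ do not involve them, and $\delta_k$ is used only after conditioning on $Z_{<k}$. The same proof then bounds the success probability by $4\E[\Phi]+\eta$.
\end{remark}

\section{Dependence on Database Size}\label{s:size}

The lower bound uses about $\alpha$ records per component, up to a logarithm. We now show that this is nearly optimal. Throughout this section $2\leq\alpha<\infty$, $n\geq4$, and hidden constants depend only on $\eps$ and $\tau$. Put
\[
c(r)\triangleq1+\theta+\dots+\theta^{r-1},\qquad c(0)\triangleq0.
\]
Note that $\theta\leq2$ and $\theta^\alpha\leq4$. For $r\geq1$ we have $r\leq c(r)$ and $\theta^r\leq2c(r)$.

A database $D$ is \emph{$r$-stable} for a function $h$ if deleting fewer than $r$ records from $D$ never changes the value of $h$.

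\begin{lemma}\label{lemma:stable}
Let $\tau>0$ and $\xi=\tau/4$. There is $\kappa>0$, depending only on $\tau$, with the following property. For every $r\geq1$ and every $h\colon\D\to\{1,\dots,N\}$ with $N=\lfloor e^{\xi c(r)}\rfloor+1$, there is an $(\alpha,\tau)$-RDP mechanism that, on every $r$-stable $D$, outputs $h(D)$ with probability $\kappa$, another value with probability at most $\kappa e^{-\xi}$, and $\bot$ otherwise.
\end{lemma}
\begin{proof}
Let $d_y(D)$ be the distance from $D$ to the nearest $r$-stable database with value $y$, capped at $r$. Output $y$ with probability $u(d_y(D))$, where
\[
u(d)=\kappa e^{-\xi(c(d)+d)},
\]
and output $\bot$ otherwise. Put $\sigma=1-e^{-\tau/2}$ and define $\kappa$ by $\kappa\,(2+1/(1-e^{-\xi}))=\sigma$.

If $X$ and $X'$ are $r$-stable, and $|X\setminus X'|$ and $|X'\setminus X|$ are both less than $r$, then $h(X)=h(X\cap X')=h(X')$. In particular, on an $r$-stable input every wrong value has $d_y=r$. The wrong values have total probability $(N-1)u(r)\leq\kappa e^{-\xi}$, as claimed.

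Now let $D$ be arbitrary. For each $y$ with $d_y(D)<r$, choose a nearest $r$-stable $X_y$ with value $y$. The numbers $|D\setminus X_y|$ are distinct. If they coincided for $y\neq y'$, we would have
\[
|X_y\setminus X_{y'}|\leq|X_y\setminus D|+|D\setminus X_{y'}|=d_y(D)<r,
\]
and likewise with $y$ and $y'$ exchanged, which is impossible. Since $d_y(D)\geq|D\setminus X_y|$,
\[
\sum_{y:\,d_y(D)<r}e^{-\xi d_y(D)}\leq\frac1{1-e^{-\xi}}.
\]
The values with $d_y(D)=r$ have total mass at most $Nu(r)\leq2\kappa$. So the mechanism is well defined, and $\bot$ always has probability at least $1-\sigma$.

Compare $D$ with an adjacent input. From $\lambda c(d+1)=\lambda+\alpha c(d)$ we obtain
\[
\psi(u(d),u(d+1))=\kappa e^{2\xi\lambda-\xi d},
\]
which bounds the contribution of a value with $d_y(D)=d<r$. A value with $d_y(D)=r$ contributes at most its own probability. The sum of $\psi$ over all outcomes is therefore at most
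\[
\sigma e^{2\xi\lambda}+(1-\sigma)^{-\lambda}=(1+\sigma)e^{\lambda\tau/2}\leq e^{\lambda\tau},
\]
because $\sigma\leq\tau/2$ and $\lambda\geq1$.
\end{proof}

Let $f$ be $(\alpha,\eps)$-RDP with finite range. Its output distributions $p_D$ have a common support $Y$. Draw independent standard exponential variables $T_y$ for $y\in Y$. Fix the input $D$, and let $J$ minimize $T_y/p_D(y)$. Then $J$ has distribution $p_D$.

Call $y\neq J$ an \emph{$r$-rival} if $T_y/p_{D'}(y)\leq T_J/p_{D'}(J)$ for some $D'$ obtained from $D$ by fewer than $r$ deletions.

\begin{lemma}\label{lemma:rivals}
For each $r\geq1$, with probability at least $1-2n^{-3}$ there are at most $\exp(c(r)(\eps+15\log n))$ $r$-rivals.
\end{lemma}
\begin{proof}
Let $\Lambda=c(r)(\eps+10\log n)$. Let $S$ be the set of $y$ such that $p_{D'}(y)<e^{-\Lambda}p_D(y)$ for some $D'$ as above. We claim that $p_D(S)<n^{-3}$.

Suppose otherwise. For each $y\in S$ fix such a $D'$, and describe it by $r$ instructions, each of which deletes a specified record of $D$ or does nothing. There are at most $n+1\leq n^2$ possible instructions. Start from the database $D$ and the set $S$. At step $j$, group the remaining points by their $j$th instruction, keep the group that is heaviest under the current database, and carry out its instruction.

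Let $e^{-\mu_j}$ be the probability of the remaining set under the database reached after $j$ steps. Then $\mu_0\leq3\log n$, and~(\ref{eq:preservation}) gives
\[
\mu_j\leq\eps+\theta(\mu_{j-1}+2\log n).
\]
Hence $\mu_r\leq3\theta^r\log n+c(r)(\eps+4\log n)\leq\Lambda$. But all remaining points have the final database as their $D'$, so their total probability under it is less than $e^{-\Lambda}$. This contradiction proves the claim.

The minimum $V=T_J/p_D(J)$ has mean $1$. Given $J$ and $V$, each $T_y-p_D(y)V$ with $y\neq J$ is standard exponential. If $J\notin S$, an $r$-rival satisfies $T_y\leq p_{D'}(y)e^\Lambda V$ for some $D'$. For fixed $y$ and $D'$ this has conditional probability at most $p_{D'}(y)e^\Lambda V$. Summing over $y$ and the at most $n^{2r}$ databases $D'$, the expected number of $r$-rivals on the event $J\notin S$ is at most $n^{2r}e^\Lambda$. Markov's inequality and $r\leq c(r)$ finish the proof.
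\end{proof}

\begin{proposition}\label{prop:upper}
Fix $0<\tau<\eps$, and let $2\leq\alpha<\infty$ and $n\geq4$. Every finite-range $(\alpha,\eps)$-RDP mechanism on $\D$ splits with error $1/n$ into
\[
O\left((n/\alpha+\log n)\log^2n\right)
\]
components that are $(\alpha,\tau)$-RDP.
\end{proposition}
\begin{proof}
The composition recovers $J$. Set $\rho_0=1$ and $\rho_{i+1}=\rho_i+\min\{\rho_i,\lfloor\alpha\rfloor\}$, and let $I$ be the first index with $\rho_I>n$. Then $I\leq n$ and $I=O(n/\alpha+\log n)$. The identity $c(r+j)=c(j)+\theta^jc(r)$ gives $c(\rho_{i+1})\leq5c(\rho_i)$.

The variables $T_y$ and the hash functions used below are part of $Z_0$. For $\C\subset Y$ and a database $X$, let $J_\C(X)$ minimize $T_y/p_X(y)$ over $y\in\C$, with a fixed convention for ties and for empty $\C$.

Start with $\C_0=Y$. In stage $i=0,\dots,I-1$, let $N$ be as in Lemma~\ref{lemma:stable} for $r=\rho_i$, and take
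\[
q=\lceil(5\eps+78\log n)/\xi\rceil
\]
independent uniformly random functions $\phi\colon Y\to\{1,\dots,N\}$. For each $\phi$, run the mechanism of Lemma~\ref{lemma:stable} with $h=\phi\circ J_{\C_i}$ a total of $O(\log n)$ times, and record the most frequent answer other than $\bot$. Let $\C_{i+1}$ consist of the $y\in\C_i$ whose $q$ hashes equal the recorded answers. At the end, output $J_{\C_I}(\emptyset)$. Each call is $(\alpha,\tau)$-RDP for every history, and the number of calls is as stated.

We maintain the invariant that $\C_i$ contains $J$ and no $\rho_i$-rival. It holds almost surely for $i=0$. If it holds at stage $i$, then $D$ is $\rho_i$-stable for each $h$, and $h(D)=\phi(J)$. By Hoeffding's inequality, all $q$ answers are then correct except with probability $n^{-3}$.

Any $y\neq J$ has the same hashes as $J$ with probability $N^{-q}\leq e^{-\xi qc(\rho_i)}$. By Lemma~\ref{lemma:rivals} and the choice of $q$, some $\rho_{i+1}$-rival does so with probability at most $3n^{-3}$. The invariant thus holds to the end except with probability $4In^{-3}\leq1/n$. Since $\rho_I>n$, it implies $J_{\C_I}(\emptyset)=J$.
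\end{proof}

\begin{corollary}\label{cor:size}
Fix $0<\tau<\eps$. Let $2\leq\alpha<\infty$, $\lambda\eps\geq1$, and $n\geq4$. Let $m^*$ be the least positive integer such that, over every finite universe, every finite-range $(\alpha,\eps)$-RDP mechanism splits with error $1/4$ into $m^*$ components that are $(\alpha,\tau)$-RDP. Then
\begin{align*}
m^*&=\Omega\left(\min\{K,\;n/(\alpha\log n)\}\right),\\
m^*&=O\left(\min\{K,\;(n/\alpha+\log n)\log^2n\}\right),
\end{align*}
where $K=\Theta(e^{(\alpha-1)(\eps-\tau)})$.
\end{corollary}
\begin{proof}
The upper bound combines Propositions~\ref{prop:lottery} and~\ref{prop:upper}. For the lower bound, let $m=\lfloor c_0\min\{K,n/(\alpha\log n)\}\rfloor$ with $c_0\leq1/32$. We show that $m^*>m$, and may assume $m\geq1$. Then $\alpha m\leq n$, so Proposition~\ref{prop:main} applies with $\eta=1/16$ once $c_0$ is small enough in terms of $\eps$. It bounds the success probability of $m$ components by $3/16<1/4$.
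\end{proof}

\section{Pure and Concentrated Privacy}\label{s:pure}

The lottery needs a bounded order. At order $\infty$, and for linear RDP curves, no number of components independent of $n$ is enough.

\begin{proposition}\label{prop:pure}
Fix $0<\tau<\eps$. For all large $n$ there are $m=\Omega(\log n)$ and a task on databases of at most $n$ records, each of $O(n^2\log^2n)$ bits, with the following property. An $\eps$-DP mechanism solves every instance with probability $1-o(1)$, while every adaptive composition of $m$ mechanisms that are $\tau$-DP solves a random instance with probability $o(1)$. The same holds with zCDP in place of DP.
\end{proposition}
\begin{proof}
Let $p=1$ for DP and $p=2$ for zCDP. Put $\eps'=(\eps+\tau)/2$, and choose an integer $R\geq2$ such that
\begin{equation}\label{eq:ratio}
\tau'\triangleq\tau\left(1+\frac1R\right)\left(\frac R{R-1}\right)^2<\eps'\left(1-\frac1R\right).
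\end{equation}
Set $m=\lfloor\log n/(3\log R)\rfloor$, $t=m^2$, and $r_k=R^k\lceil n^{1/3}\rceil$. Let $N_k$ be the largest power of two not exceeding $\exp(\eps'r_k^p)$. The database $D(F)$ consists of $r_k$ copies of $(k,F_k)$ for each $k$. The number and length of the records are as claimed.

The mechanism follows the pointers. Given its estimate $\hat y_{k-1}$, it counts, for each $y\in Y_k$, the number $h_y$ of level-$k$ records that send $\hat y_{k-1}$ to $y$.

For DP, it samples $\hat y_k$ with probability proportional to $e^{\eps h_y}$. This step is $\eps$-DP, because adding a record multiplies each weight, and their sum, by factors in $[1,e^\eps]$. If $\hat y_{k-1}$ is correct, the step errs with probability at most $N_ke^{-\eps r_k}$.

For zCDP, it adds independent Gaussian noise of variance $1/(2\eps)$ to the counts and selects the largest. This step is $\eps$-zCDP. Fix $\beta\in(0,1)$ with $\eps\beta^2>\eps'$. Comparing the noisy counts with $\beta r_k$ bounds the error by
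\[
e^{-\eps(1-\beta)^2r_k^2}+N_ke^{-\eps\beta^2r_k^2}.
\]

In both cases the errors sum to $o(1)$. On any fixed adjacent pair only one step behaves differently, so the entire mechanism has parameter $\eps$. This is parallel composition~\cite{McS09}.

For the lower bound, apply Lemma~\ref{lemma:pointer} with $\delta_k=\eta_0=1/n$. Let $Q_k$ be the distribution of $g_k$ after levels $1,\dots,k$ are deleted, which removes at most $r_kR/(R-1)$ records. By group privacy, the divergence of order $1+1/R$ from the true distribution to $Q_k$ is at most $\tau'r_k^p$. Inequality~(\ref{eq:preservation}) at that order gives (a) with
\[
A_k=\tau'r_k^p+(R+1)\log n.
\]
The same argument for the composition gives (b) with $B_k=mA_k$. After division by $r_k^p$, the left-hand side of (c) is $\eps'-o(1)$, and the right-hand side is at most $\eps'/R+\tau'+o(1)$, uniformly in $k$. So (c) holds for large $n$ by~(\ref{eq:ratio}). The success probability is at most $3m/n$.
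\end{proof}

\section{Discussion}\label{s:discussion}

\leader{Cost and worth.} Our results leave the validity of the composition rule untouched. They concern what can be built with it. The rule charges $\sum_i\tau_i$, while the ability to reproduce an arbitrary mechanism is governed by $\sum_i(e^{\lambda\tau_i}-1)$. For example, if every $\tau_i\leq1/\lambda\leq\eps$, Corollary~\ref{cor:rate} shows that reproducing all mechanisms of cost $\eps$ with error $1/4$ takes a total charge of at least $(e^{\lambda\eps}-1)/(28\lambda)$. A cap on the cost of a single query is therefore a real restriction, even under a much larger overall budget.

\leader{A grid of orders.} Mironov proposes reporting a short list of orders, of which the largest finite one is $64$. Take $\alpha=64$ and $\eps=1$ in Proposition~\ref{prop:main}. By monotonicity, the mechanism costs at most $1$ at every finite order on that list. For $\tau=1/2$ we have $K=e^{31.5}+1>4.7\cdot10^{13}$. Setting $m=10^{12}$ and $\eta=1/100$ gives the example in the introduction.

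\leader{Scope.} The lower bounds are worst-case statements, and particular mechanisms may split at no loss. For $\alpha\geq2$, the records in Proposition~\ref{prop:main} have length exponential in $n/\alpha$. Components share public randomness and all earlier outputs but no hidden state, as in the composition rule of~\cite{Mir17}.

\section{Conclusions and Open Questions}\label{s:conclusions}

We have measured how far the composition rule for RDP can be reversed.
\begin{itemize}
\item At a finite order with $(\alpha-1)\eps\geq1$, running the mechanism with small probability is an optimal general way to split it, up to an absolute constant, when the database size is unrestricted.
\item For fixed $\tau<\eps$ and $\alpha\geq2$, a bound $n$ on the database size caps the loss at about $1+n/\alpha$ components. The smaller of these two bounds is tight up to polylogarithmic factors.
\item For pure DP and zCDP, any fixed reduction in the cost of a component can force $\Omega(\log n)$ components.
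\end{itemize}

We leave the following questions open.
\begin{itemize}
\item What is the loss at a finite order as a function of record length, or when the mechanism to be split runs in polynomial time?
\item Can the logarithmic gap in Corollary~\ref{cor:size} be closed?
\item The lottery extends to different budgets at several finite orders, by using the smallest of the corresponding probabilities. For which budget curves does it remain optimal?
\end{itemize}

\end{document}
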